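# A Sharp Count of Local Minimizers in Mixed $l_2/l_q$ Recovery of Block-Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for mixed $l_2/l_q$ $(0<q<1)$ minimization concern its global minimizer, whereas algorithms search for local ones. We determine how many local minimizers there are. For $M$ Gaussian measurements and $m$ blocks of fixed length $d\ge2$, with $m/M\to\infty$ and $\log m=o(M)$, the number of strict local minimizers is $(m/M)^{(\rho+o(1))M}$, where $\rho=(2-q)/(1+\sqrt{(1-q)(d-1)})^2$. This holds with high probability for all nonzero measurement vectors at once; for irrational $q$, minimizers with the same support are counted once. For a fixed number of long blocks and a measurement vector independent of the matrix, we find the exact number: each set of between $M/d$ and $\frac{2-q}{1-q}M/d$ blocks supports precisely one local minimizer, and no other set supports any. In both regimes, lowering $q$ reduces the count.

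## 1. Introduction and Main Results

In multiband signals, color images and grouped regression models, nonzero coefficients come in clusters whose possible positions are known in advance. To model this, split $x\in\mathbb R^N$, $N=md$, into blocks $x_1,\dots,x_m\in\mathbb R^d$, and split the $M\times N$ measurement matrix accordingly as $\Phi=[\Phi_1,\dots,\Phi_m]$. A nonzero block is called active, and the indices of the active blocks form the support. The signal is block $k$-sparse if at most $k$ blocks are active.

For suitable $\Phi$, such a signal can be recovered from $y=\Phi x$ by the convex mixed $l_2/l_1$ program [1, 2]. Wang, Wang and Xu [3] studied its nonconvex counterpart

$$\min_z\ f(z)=\frac1q\sum_{i=1}^m\|z_i\|^q\quad\text{s.t.}\quad\Phi z=y,\qquad 0<q<1,\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. Han, Wang, Jing and Zhang [4] gave a Gaussian measurement bound under which $x$ is the global minimizer of (1). Their experiments favor small $q$, long blocks, and the mixed norm over the standard $l_q$ norm. These experiments, however, use iteratively reweighted least squares (IRLS) [5], which is a local method. This suggests a question: how many local minimizers does (1) have, and how does their number depend on $q$ and $d$?

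For $d=1$ the answer is classical and does not depend on $q$. The local minimizers are the solutions whose active columns are linearly independent [6, 7], so generic data have $\binom NM$ of them. Wipf and Rao [8] analyzed their number and quality for random dictionaries.

For $d\ge2$ this description fails, because $\|z_i\|^q$ is concave along $z_i$ and convex across it. For penalized versions of (1), Hu et al. [9] constructed local minimizers near a solution with independent active columns, and Xue, Feng and Wu [10] bounded the norms of active blocks from below. We know of no count in the block case. The scalar arguments show that a local minimizer has at most $M$ active blocks and that, generically, any $M/d$ blocks support one when $d$ divides $M$. For large $m/M$ this leaves the number of supports anywhere between about $(m/M)^{M/d}$ and $(m/M)^M$. We show that neither exponent is correct.

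Throughout, $\Phi$ has i.i.d. $N(0,1/M)$ entries.

**Definition 1.** Let $\mathcal N(y)$ be the number of strict local minimizers of (1), and let $\mathcal S(y)$ be the number of distinct supports of its local minimizers. Put

$$\rho=\rho(q,d)=\frac{2-q}{\bigl(1+\sqrt{(1-q)(d-1)}\bigr)^2}.\tag{2}$$

**Theorem 2.** *Let $q\in(0,1)$ be rational, $d\ge2$ and $\varepsilon>0$. There is $C=C(q,d,\varepsilon)$ such that, if $CM\le m\le e^{M/C}$, then with probability at least $1-e^{-M}$,*

$$\Bigl(\frac mM\Bigr)^{(\rho-\varepsilon)M}\le\ \mathcal N(y),\ \mathcal S(y)\ \le\Bigl(\frac mM\Bigr)^{(\rho+\varepsilon)M}\qquad\text{for all }y\ne0.\tag{3}$$

*For irrational $q$ the same holds, except that the upper bound is asserted only for $\mathcal S(y)$.*

With $\varphi_d=\arctan\sqrt{d-1}$ and $\varphi_q=\arctan\sqrt{1-q}<\varphi_d$, formula (2) reads

$$\rho d=1/\cos^2(\varphi_d-\varphi_q).\tag{4}$$

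Hence $1/d<\rho<1$, and $\rho$ increases strictly with $q$, tending to $1$ as $q\to1$. Making the objective less convex therefore produces fewer local minimizers. Since (3) is uniform in $y$, it covers $y=\Phi x$ for every nonzero block-sparse signal that the global minimizer recovers.

When the blocks are long and few, the count can be made exact.

**Theorem 3.** *Fix $q\in(0,1)$ and $m$. Let $d\to\infty$ and $M/d\to a\in(1,m)$, and suppose that neither $a$ nor $\bar a=\frac{2-q}{1-q}a$ is an integer. Let $y\neq0$ be independent of $\Phi$. With probability tending to one, each set $S$ with $a<|S|<\bar a$ is the support of exactly one local minimizer of (1), and there are no other local minimizers. In particular,*

$$\mathcal N(y)=\mathcal S(y)=\sum_{a<n<\bar a}\binom mn.\tag{5}$$

Local minimizers of random functions are usually counted by the Kac–Rice formula [11, 12], which gives expected values. The main difficulty in Theorem 2 is that its lower bound must hold for a typical matrix and every prescribed $y$. We first find an exponentially rare class of submatrices that carry an approximate minimizer. We then show that an approximate minimizer can be made exact by switching off a few blocks. Finally, a resampling argument shows that $\Phi$ contains many near copies of the rare submatrices.

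Section 2 contains these steps and the other lemmas. Section 3 proves the theorems, Section 4 evaluates the formulas, and Section 5 concludes.

## 2. Fundamental Lemmas

For a set $T$ of block indices, $h_T$ and $\Phi_T$ denote the corresponding restrictions. We write $\sigma_M$ for the $M$th largest singular value. The letters $c,C$ denote positive constants independent of $M$, which may change from line to line. We begin with known results.

**Lemma 4** (see [13–16]). *Let $G$ be an $M\times D$ standard Gaussian matrix and $g$ a standard Gaussian vector.*

(i) *Each of the following events has probability at most $e^{-t^2/2}$: $\|G\|>\sqrt D+\sqrt M+t$; $\sigma_M(G)<\sqrt D-\sqrt M-t$; $G$ is at Frobenius distance more than $t$ from a given set of probability at least $1/2$.*

(ii) *If $H$ is $M\times M$, $\|H\|\le1$ and $0<t\le1$, then $\mathbb P(|g^\top Hg-\operatorname{tr}H|>tM)\le2e^{-ct^2M}$.*

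(iii) *Fix $b<1$. If a closed subset $\mathcal C$ of the unit sphere satisfies $\mathbb E\max_{h\in\mathcal C}\langle g,h\rangle\le b\sqrt M$, then $\ker G$ misses $\mathcal C$ with probability tending to one as $M\to\infty$.*

(iv) *If $Z$ is $L$-Lipschitz on $SO(D)$, $D\ge3$, in the Frobenius norm, then $\mathbb P(Z>\mathbb EZ+t)\le e^{-cDt^2/L^2}$ under Haar measure.*

**Lemma 5** (see [17–19]).

(i) *Let $U$ be a fixed and $P$ a uniformly random orthogonal projection in $\mathbb R^D$. Suppose that $\operatorname{rank}U/D\to\cos^2\varphi$ and $\operatorname{rank}P/D\to\sin^2\vartheta$, where $\varphi,\vartheta\in(0,\pi/2)$. Then the empirical spectral distribution of $PUP$ converges in probability to a law whose support has right endpoint $\cos^2(\max\{\varphi-\vartheta,0\})$.*

(ii) *Fix $\gamma_1,\dots,\gamma_n>0$, let $K=\sum_{i\le n}\gamma_i\Phi_i\Phi_i^\top$, and let $d\to\infty$ with $M/d\to a\in(0,n)$. Then $M^{-1}\operatorname{tr}K^{-1}$ converges in probability to the positive root $\lambda(\gamma)$ of*

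$$\sum_{i=1}^n\frac{\gamma_i\lambda}{1+\gamma_i\lambda}=a.\tag{6}$$

Equation (6) is the Marchenko–Pastur equation at the origin, from which the spectrum of $K$ is separated by Lemma 4(i).

For an active block of $z$, put

$$w_i=\|z_i\|^{q-2},\qquad u_i=z_i/\|z_i\|,\qquad Q_i=I_d-(2-q)u_iu_i^\top.$$

The Hessian of $f$ on this block is $w_iQ_i$. The matrix $Q_i$ has eigenvalue $-(1-q)$ on $u_i$ and eigenvalue $1$ on $u_i^\perp$. As in the scalar theory of [20], we will extract information from the second-order condition.

**Lemma 6.** *Let $\Phi$ and $y$ be arbitrary, and let $z$ be feasible with support $S$.*

(i) *If $z$ is a local minimizer, then*

$$\sum_{i\in S}w_i\,h_i^\top Q_ih_i\ge0\qquad\text{for all }h\in\ker\Phi_S.\tag{7}$$

(ii) *The point $z$ is a (strict) local minimizer if and only if it is one among feasible points supported in $S$.*

(iii) *If $q=j/b$ with positive integers $j,b$, then at most $(2b+2)^{(d+1)|S|}$ strict local minimizers have support $S$.*

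*Proof.* Part (i) is the second-order necessary condition.

For (ii), let $h\in\ker\Phi$, and let $h'$ be its orthogonal projection onto $V=\{v\in\ker\Phi:v_{S^c}=0\}$. Restriction to $S^c$ is injective on $\ker\Phi\cap V^\perp$, so $\|h-h'\|=O(\|h_{S^c}\|)$. For small $h$ this gives

$$f(z+h)\ge f(z+h')-O(\|h_{S^c}\|)+q^{-1}\|h_{S^c}\|^q.$$

The right side exceeds $f(z+h')$ unless $h_{S^c}=0$, which proves (ii).

For (iii), parametrize the feasible points supported in $S$ affinely by $\zeta\in\mathbb R^\ell$, where $\ell\le d|S|$. Suppose that $L$ strict local minimizers have support $S$. By Sard's theorem, $f+\langle v,\zeta\rangle$ has at least $L$ nondegenerate critical points for a suitable small $v$. With $t_i=\|z_i\|^{-1/b}$, they give solutions of

$$t_i^{2b}\|z_i(\zeta)\|^2=1\quad(i\in S),\qquad\sum_{i\in S}t_i^{2b-j}\Bigl(\frac{\partial z_i}{\partial\zeta}\Bigr)^{\!\top}z_i(\zeta)+v=0.$$

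These solutions are nonsingular, since eliminating the $t_i$ from the Jacobian leaves the Hessian. There are $\ell+|S|$ equations of degree at most $2b+2$, and Bézout's theorem gives the bound. □

Until the end of this section, $q$ and $d\ge2$ are fixed.

**Lemma 7.** *Let $s>\rho$. There is $c>0$ such that, for large $M$ and $m\le e^{cM}$, the following has probability at least $1-e^{-2M}$: for every $y$, every local minimizer has fewer than $sM$ active blocks.*

*Proof.* Choose $s_1>\rho$ and $s_2>0$ with $s_1+s_2<s$ and $(s_1-s_2)d>1$. Put $n=\lfloor s_1M\rfloor$, $t=\lfloor s_2M\rfloor$ and $D=nd$.

Suppose that a local minimizer has at least $sM$ active blocks, and list $n+t$ of them in order of decreasing weight $w_i$. Let $T$ consist of the first $t$, $S$ of the last $n$, and $R\subset S$ of the last $n-t$. Rescale the weights so that $\max_Sw_i=1$. We will contradict (7) outside at most $(Cm)^{n+t}$ events, each of probability at most $e^{-cM^2}$. A union bound then proves the lemma.

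*Step 1: the mean weight on $S$ is bounded below.* For fixed $T,R$ and a large constant $C_1$, the events $\|\Phi_T\|\le C_1/2$ and $\sigma_M(\Phi_R)\ge2/C_1$ each have probability at least $1/2$. By Lemma 4(i), each matrix is within Frobenius distance $b\sqrt M$ of its event, except with probability $e^{-b^2M^2/2}$.

The vector of singular values is $1$-Lipschitz in the Frobenius norm. For a small constant $b$, therefore, fewer than $t/2$ singular values of $\Phi_T$ exceed $C_1$, and fewer than $t/2$ of the $M$ singular values of $\Phi_R$ are below $1/C_1$.

The vectors $(\alpha_iu_i)_{i\in T}$ form a space of dimension $t$. It thus contains a unit vector $v$ such that $v$ is orthogonal to the exceptional right singular vectors of $\Phi_T$, and $\Phi_Tv$ is orthogonal to the exceptional left singular vectors of $\Phi_R$. Then $\Phi_Rh_R=-\Phi_Tv$ has a solution with $\|h_R\|\le C_1^2$. Since $w_i\ge1$ on $T$, (7) yields

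$$1-q\le C_1^4\max_Rw_i.$$

The $t$ weights on $S\setminus R$ are at least this maximum. Hence the mean $\bar w$ of the weights on $S$ is at least a constant $c_1>0$.

*Step 2: a direction of negative curvature.* Fix $S$, unit vectors $u_i$, and weights $w_i\in[0,1]$ with $\bar w\ge c_1/2$. Let $Q$, $U$ and $W$ be block diagonal with blocks $Q_i$, $u_iu_i^\top$ and $w_iI_d$. Let $P$ project onto $\ker\Phi_S$, and let $X\succeq0$ be the negative part of

$$PQP=P-(2-q)PUP.$$

Apply Lemma 5(i) with $\varphi=\varphi_d$ and $\cos^2\vartheta=1/(s_1d)$. By (4), $\vartheta>\varphi_d-\varphi_q$, so the right endpoint exceeds $\cos^2\varphi_q=1/(2-q)$. Consequently $\mathbb E\operatorname{tr}X^2\ge c_2M$ for large $M$.

Orthogonal maps that permute the blocks together with the vectors $u_i$ commute with $Q$ and preserve the law of $P$. Hence

$$\mathbb E\operatorname{tr}(WQX)=\bar w\,\mathbb E\operatorname{tr}(QX)=-\bar w\,\mathbb E\operatorname{tr}X^2\le-c_1c_2M/2.$$

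Write $P=OP_0O^\top$ with $O$ Haar distributed on $SO(D)$. Taking the negative part is $1$-Lipschitz in the Frobenius norm, so $\operatorname{tr}(WQX)$ is $4\sqrt D$-Lipschitz in $O$. By Lemma 4(iv),

$$\operatorname{tr}(WQX)\le-c_1c_2M/4\tag{8}$$

except with probability $e^{-cM^2}$.

Require (8) for all $S$ and all such configurations in which each pair $(w_i,u_i)$ belongs to a fixed $\eta$-net. The actual configuration has a neighbor, marked by primes, with $\|WQ-W'Q'\|\le5\eta$. For small $\eta$,

$$\operatorname{tr}(WQX')\le-c_1c_2M/4+5\eta D<0.$$

Since $X'\succeq0$ has range in $\ker\Phi_S$, this contradicts (7). □

We turn to the construction of local minimizers. Fix $s\in(1/d,\rho)$ and put $n=\lfloor sM\rfloor$. Fix a unit vector $\mathbf e\in\mathbb R^d$, and let

$$u=(\mathbf e,\dots,\mathbf e)\in\mathbb R^{nd},\qquad Q_0=I_d-(2-q)\mathbf e\mathbf e^\top,\qquad Q[h_T]=\sum_{i\in T}h_i^\top Q_0h_i.$$

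On $n$ blocks, $\nabla f(u)=u$, and $Q[\cdot]$ is the Hessian form of $f$ at $u$.

**Definition 8.** An $M\times nd$ matrix $A$ is *$(c_0,\eta,\omega,\delta)$-regular* if there is a number $J$ with $|J|\le1/c_0$ such that, for every set $T$ of at most $\omega n$ blocks:

- (R1) $\|A\|\le1/c_0$ and $\sigma_M(A_{T^c})\ge c_0$;
- (R2) $Q[h]\ge c_0\|h\|^2$ for all $h\in\ker A$;
- (R3) $\bigl|\min\{Q[h_{T^c}]:Ah=0,\ h_T=v\}-J\|v\|^2\bigr|\le\eta\|v\|^2$ for all $v$;
- (R4) $|\langle u,h\rangle|\le\delta\sqrt n\,\|h\|$ for all $h\in\ker A$.

Conditions (R2) and (R4) make $u$ an approximate local minimizer. Condition (R3) says that the remaining blocks resist the displacement of any small set with the same stiffness $J$. This constant plays the role of the reaction term in the cavity method [21].

**Lemma 9.** *There is $c_0\in(0,1)$ with the following property. For every $\eta\in(0,1)$, every sufficiently small $\omega>0$ and every $\delta\in(0,\omega]$, there is $C$ such that, for large $M$, a matrix $A$ with i.i.d. $N(0,1/M)$ entries is $(c_0,\eta,\omega,\delta)$-regular with probability at least $e^{-CM}$.*

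*Proof.* Let $\xi$ be the first row of $A$, and let $G$ consist of the other rows. With probability at least $e^{-CM}$, every entry of $\xi-u/\sqrt n$ has modulus at most $\delta/\sqrt{nd}$. Then $\|\xi-u/\sqrt n\|\le\delta$, which implies (R4). We condition on such a row and prove (R1)–(R3) with probability tending to one. The constants below do not depend on $\eta,\omega,\delta$.

For (R1), Lemma 4(i) gives $\|A\|\le C$. For fixed $T$ we have $\|\xi_{T^c}\|\ge1/2$. Since $sd>1$, the restriction of $G_{T^c}$ to $\xi_{T^c}^\perp$ has a right inverse of norm at most $C$, except with probability $e^{-cM}$. To solve $A_{T^c}h=b$, solve the first equation along $\xi_{T^c}$ and the others in $\xi_{T^c}^\perp$. This shows that $\sigma_M(A_{T^c})\ge c$. There are at most $(e/\omega)^{\omega n}$ sets $T$, so a union bound applies for small $\omega$.

For (R2), a unit vector with $Q[h]\le c$ satisfies

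$$\sum_i\langle\mathbf e,h_i\rangle^2\ge\nu:=\frac{1-c}{2-q}.$$

For small $c$ we have $\nu>1/d$. The function $\sqrt t+\sqrt{(1-t)(d-1)}$ decreases on $[1/d,1]$, so the Gaussian width of this set of vectors is at most

$$\sqrt n\Bigl(\sqrt\nu+\sqrt{(1-\nu)(d-1)}\Bigr)+2.$$

At $c=0$ this equals $\sqrt{n/\rho}+2$. As $s<\rho$, Lemma 4(iii) gives (R2) on $\ker G\supset\ker A$ for a small constant $c$.

For (R3), define a symmetric $M\times M$ matrix $H_T$ by

$$b^\top H_Tb=\min\{Q[h]:Ah=b,\ h_T=0\}.$$

It depends only on $A_{T^c}$. It is well defined, with $\|H_T\|\le C$, whenever $\sigma_M(A_{T^c})\ge c$ and $Q[h]\ge c\|h\|^2$ on $\ker A_{T^c}$; to see this, split $h$ into the least-norm solution and a kernel vector. The minimum in (R3) is $v^\top A_T^\top H_TA_Tv$.

Put $J=\operatorname{tr}H_\emptyset/M$. The minimizer defining $b^\top H_\emptyset b$ is linear in $b$. The matrix $H_T-H_\emptyset\succeq0$ annihilates every $b$ for which that minimizer vanishes on $T$, so it has rank at most $d|T|$. Let $H_T'$ be $H_T$ without its first row and column. Since $\|\xi_T\|\le2\sqrt\omega$,

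$$\Bigl|\frac{\operatorname{tr}H_T'}M-J\Bigr|\le C\Bigl(\omega+\frac1M\Bigr),\qquad\|A_T^\top H_TA_T-G_T^\top H_T'G_T\|\le C\sqrt\omega.$$

Condition on $A_{T^c}$, which is independent of $G_T$. When $\|H_T\|\le C$, Lemma 4(ii) and a $1/4$-net give

$$\bigl\|G_T^\top H_T'G_T-(\operatorname{tr}H_T'/M)I\bigr\|\le\eta/2,$$

except with probability $2\cdot9^{d|T|}e^{-c\eta^2M}$. For small $\omega$, a union bound over $T$ proves (R3). Finally, take $c_0$ small enough for (R1), (R2) and $|J|\le1/c_0$. □

The next lemma is the central step. A perturbation that is small compared with $\|u\|=\sqrt n$ can still drive individual blocks toward zero, where the curvature of $f$ is unbounded. We deal with this by allowing blocks to be switched off at a price. The price is too high for a block near $\mathbf e$, but worth paying for any block that has become too short.

**Lemma 10.** *For every $c_0\in(0,1)$ there is $\eta>0$ such that the following holds for every $\omega\in(0,1)$, all sufficiently small $\delta$ and all large $n$. Let $A$ be $(c_0,\eta,\omega,\delta)$-regular, let $\|y-Au\|\le\delta\sqrt n$, and let $B_0$ be a set of at most $\delta^2n$ blocks. Then $f$ has a strict local minimizer on $\{Az=y\}$ that vanishes on $B_0$ and has at least $(1-\omega)n$ active blocks.*

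*Proof.* Here constants depend only on $q$ and $c_0$. Define $\tau\in(0,1)$ and $\beta>0$ by

$$(1-q)\tau^{q-2}=1-q+c_0/4,\qquad\beta=c_0(1-\tau^2)/16.$$

We take $\eta\le\beta$ and an auxiliary number $\theta<(1-\tau)/2$, both small in terms of $q$ and $c_0$.

*Step 1: consequences of regularity.* Apply (R2) to the minimizer in (R3) for one block and $v=\mathbf e$. This gives

$$J\ge1-q+c_0/2.\tag{9}$$

Let $h\in\ker A$ and $|T|\le\omega n$. The quantity $Q[h_{T^c}]-J\|h_T\|^2$ is at least $-\eta\|h_T\|^2$ by (R3), and at least $c_0\|h\|^2-(1+J)\|h_T\|^2$ by (R2). Average the two bounds, giving weight $\mu=\beta/(1+1/c_0)$ to the second. With $c_1=\mu c_0$ we obtain

$$Q[h_{T^c}]-(J-2\beta)\|h_T\|^2\ge c_1\|h\|^2.\tag{10}$$

*Step 2: an auxiliary problem.* Let $\phi(v)=\psi(\|v\|)$, where

$$\psi(t)=\begin{cases}t^q/q,&t\ge\tau,\\ \tau^q/q+\tau^{q-2}(t^2-\tau^2)/2,&0\le t\le\tau.\end{cases}$$

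The gradient of $\phi$ is Lipschitz. By (9), off the sphere $\|v\|=\tau$,

$$-(J-c_0/4)I\preceq\nabla^2\phi\preceq CI.\tag{11}$$

Moreover, $\|\nabla^2\phi-Q_0\|\le C\theta$ within distance $2\theta$ of $\mathbf e$.

Put $\Delta(t)=\psi(t)-t\psi'(t)-Jt^2/2$, and set the price $\Pi=\Delta(1)+\beta$. Since $\Delta'(t)=-t(\psi''(t)+J)\le-c_0t/4$ for $t\ne\tau$,

$$\Delta(t)\ge\Pi+\beta\qquad(0\le t\le\tau).\tag{12}$$

Let $r=\theta\sqrt\omega/2$. Call $(z,B)$ admissible if

$$B\supset B_0,\qquad z_B=0,\qquad Az=y,\qquad\|z-u\|\le r\sqrt n.$$

Its energy is

$$E(z,B)=\sum_{i\notin B}\phi(z_i)+\Pi|B|.$$

By (R1) there is $z^0$ with $Az^0=y$, $z^0_{B_0}=0$ and $\|z^0-u\|\le C\delta\sqrt n$. For small $\delta$ the pair $(z^0,B_0)$ is admissible, and its energy is at most $n/q+C\delta n$. By compactness there is an admissible pair $(z,B)$ of least energy.

Put $g=z-u$ and $T=\{i:\|g_i\|>\theta\}$. Then $B\subset T$ and $|T|\le\omega n/4$.

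*Step 3: the ball constraint is inactive.* Subtract $\phi(\mathbf e)+\langle\mathbf e,g_i\rangle$ from the contribution of block $i$ to $E$. The remainder is

- at least $\frac12g_i^\top Q_0g_i-C\theta\|g_i\|^2$ if $i\notin T$;
- at least $(\beta-J/2)\|g_i\|^2$ if $i\in T\setminus B$, by (11);
- equal to $\Pi-1/q+1=\beta-J/2$ if $i\in B$, in which case $\|g_i\|=1$.

The vector $h=z-z^0$ lies in $\ker A$, and $\|g-h\|\le C\delta\sqrt n$. Thus $|\langle u,g\rangle|\le C\delta n$ by (R4), and (10) holds for $g$ up to an error $C\delta n$. Summing over the blocks,

$$E(z,B)\ge n/q+(c_1/2-C\theta)\|g\|^2-C\delta n.$$

For small $\theta$, comparison with $(z^0,B_0)$ gives $\|g\|^2\le C\delta n$. For small $\delta$, therefore, $\|g\|\le r\sqrt n/2$. In particular,

$$\sum_{j\notin B}\langle\nabla\phi(z_j),h_j\rangle=0\qquad\text{whenever }Ah=0,\ h_B=0.\tag{13}$$

*Step 4: no remaining block is short.* Suppose that $t=\|z_i\|\le\tau$ for some $i\notin B$, and let $B'=B\cup\{i\}\subset T$. Now let $h$ be the minimizer in (R3) for the set $B'$, with $h_B=0$ and $h_i=-z_i$. Then

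$$\Lambda:=Q[h_{(B')^c}]\le(J+\eta)t^2,$$

and $\|h\|\le C$ by (R2).

Let $T_1$ consist of those $j\notin B'$ for which $j\in T$ or $\|h_j\|>\theta$. For large $n$ we have $|B'\cup T_1|\le\omega n$. Applying (R3) to this set gives

$$\Lambda\ge-(1-q)\|h_{T_1}\|^2+(J-\eta)\bigl(t^2+\|h_{T_1}\|^2\bigr).$$

With (9), the two bounds on $\Lambda$ imply $\|h_{T_1}\|^2\le C\eta$.

For large $n$ the pair $(z+h,B')$ is admissible. Expand $\phi(z_j+h_j)$ about $z_j$ for $j\notin B'$. By (13), the linear terms sum to $t\psi'(t)$. For $j\notin T_1$ the segment from $z_j$ to $z_j+h_j$ stays within $2\theta$ of $\mathbf e$, and for $j\in T_1$ we use (11). The remainders therefore sum to at most $\Lambda/2+C\theta\|h\|^2+C\|h_{T_1}\|^2$. Using (12),

$$E(z+h,B')-E(z,B)\le\Pi-\Delta(t)+C(\theta+\eta)\le-\beta+C(\theta+\eta).$$

This is negative for small $\theta$ and $\eta$, contradicting minimality.

*Step 5: conclusion.* Every block outside $B$ has norm greater than $\tau$, so $\phi=\|\cdot\|^q/q$ near it. By (13), $z$ is a critical point of $f$ among feasible points vanishing on $B$. By (10) and (11), the Hessian form there is at least $(c_1-C\theta)\|h\|^2$, which is positive for $h\neq0$. Lemma 6(ii) completes the proof. □

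The last lemma is a product-space version of the main step in the spread lemma of Alweiss, Lovett, Wu and Zhang [22]. Its proof uses planting, in the spirit of [23].

**Lemma 11.** *Let $\mu$ be a probability measure on a Euclidean space, and let $\mathcal G$ be a Borel set of $n$-tuples with $\mu^{\otimes n}(\mathcal G)=p>0$. Draw $n$ independent pools, each consisting of $L$ independent samples from $\mu$. Except with probability at most $2^nL^{-t}/p$, some tuple in $\mathcal G$ has its $i$th entry in the $i$th pool for all but at most $t$ indices $i$.*

*Proof.* Draw pools of size $L+1$ and remove one uniformly chosen sample from each. Let $\mathcal F$ be the event that the conclusion fails for the remaining pools. The removed tuple is independent of these pools, so

$$\mathbb P(\mathcal F\text{ occurs and the removed tuple lies in }\mathcal G)=p\,\mathbb P(\mathcal F).$$

Now condition on the enlarged pools. If no selection of one sample per pool lies in $\mathcal G$, the event on the left is impossible. Otherwise fix such a selection. For $\mathcal F$ to occur, more than $t$ of its entries must be removed, which has probability at most $2^nL^{-t}$. □

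## 3. Proofs of Theorems

*Proof of Theorem 2.* We may assume $\varepsilon<\rho$. The condition $CM\le e^{M/C}$ forces $M$ to be large when $C$ is large.

For the upper bounds, apply Lemma 7 with $s=\rho+\varepsilon/2$. With probability at least $1-e^{-2M}$, for all $y$,

$$\mathcal S(y)\le\sum_{j\le sM}\binom mj\le\Bigl(\frac{em}{sM}\Bigr)^{sM}.$$

For rational $q$ with denominator $b$, Lemma 6(iii) gives $\mathcal N(y)\le(2b+2)^{(d+1)sM}\mathcal S(y)$. Both bounds are at most $(m/M)^{(\rho+\varepsilon)M}$ when $m/M$ is large.

For the lower bounds, choose $s\in(1/d,\rho)$ with $s>\rho-\varepsilon/4$, and let $n=\lfloor sM\rfloor$. Take $c_0$ from Lemma 9 and then $\eta$ from Lemma 10. Next take $\omega\le\varepsilon/8$, and finally $\delta$, small enough for both lemmas. Let $\mathcal Y$ be a $(c_0\delta/2)$-net of the unit sphere of $\mathbb R^M$ with at most $(6/(c_0\delta))^M$ points.

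A regular matrix has $Au\ne0$, by (R4). For $v\in\mathcal Y$, let $\mathcal G_v$ be the set of regular matrices satisfying

$$\Bigl\|\frac{Au}{\|Au\|}-v\Bigr\|\le\frac{c_0\delta}2.$$

Regularity is invariant under left multiplication by orthogonal matrices. Given regularity, $Au/\|Au\|$ is therefore uniform on the sphere. The caps around the net points have equal measure and cover the sphere, so Lemma 9 gives

$$\mathbb P(\mathcal G_v)\ge e^{-CM}/|\mathcal Y|\ge e^{-C'M}.$$

Divide a set $I$ of $Ln$ blocks of $\Phi$ into $n$ pools of size $L$. Apply Lemma 11 with $t=\delta^2n$ to each $\mathcal G_v$. For a large constant $L$, the following holds with probability at least $1-e^{-2M}$: every $\mathcal G_v$ contains a matrix $A$ whose blocks, outside a set $B_0$ of size at most $\delta^2n$, are distinct blocks of $\Phi_I$. Call $I$ *rich* in this case.

Let $I$ be rich and $y\ne0$. Choose $v\in\mathcal Y$ within $c_0\delta/2$ of $y/\|y\|$, and take the corresponding $A$ and $B_0$. Rescaling $y$ only rescales the local minimizers, so we may assume $\|y\|=\|Au\|$. Then

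$$\|y-Au\|\le c_0\delta\|Au\|\le\delta\sqrt n.$$

Lemma 10 gives a strict local minimizer for $A$ that uses only blocks of $\Phi_I$. By Lemma 6(ii), it defines a strict local minimizer of (1), whose support lies in $I$ and has size at least $(1-\omega)n$.

By Markov's inequality, at least half of all sets of $Ln$ blocks are rich, with probability at least $1-2e^{-2M}$. A given set of $j$ blocks lies in a fraction at most $(Ln/m)^j$ of the sets of size $Ln$. Hence, for every $y\ne0$, the strict local minimizers have at least

$$\frac12\Bigl(\frac m{Ln}\Bigr)^{(1-\omega)n}\ge\frac12\Bigl(\frac m{LM}\Bigr)^{(\rho-\varepsilon/2)M}$$

distinct supports. This exceeds $(m/M)^{(\rho-\varepsilon)M}$ when $m/M$ is large. The total failure probability is at most $3e^{-2M}\le e^{-M}$. □

For long blocks we use the weights of the IRLS functional [5] as coordinates. This reduces (1) to a problem of fixed dimension.

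*Proof of Theorem 3.* Normalize $\|y\|=1$. By Lemma 4(i) and rotation invariance, the following hold with probability tending to one:

- $\|\Phi\|\le C$;
- $\sigma_M(\Phi_R)\ge c$ whenever $|R|>a$;
- $y$ is at distance at least $c$ from the range of $\Phi_R$ whenever $|R|<a$.

In particular, every feasible point has more than $a$ active blocks. Since $m$ is fixed, it suffices to treat one support $S$ of size $n>a$. By Lemma 6(ii) we may discard the other blocks.

*Step 1: passing to weights.* Let $\kappa=q/(2-q)$ and

$$\mathcal L(z,\gamma)=\sum_{i\in S}\Bigl(\frac{\|z_i\|^2}{\gamma_i}+\frac{\gamma_i^\kappa}\kappa\Bigr),\qquad\gamma\in(0,\infty)^n.$$

If $z$ has support $S$, the only critical point in $\gamma$ is the global minimizer $\gamma_i=\|z_i\|^{2-q}$, with value $2f(z)$. If a block of $z$ vanishes, there is no critical point in $\gamma$. For fixed $\gamma$, the function is strictly convex in $z$, and its minimum on $\{\Phi_Sz=y\}$ is

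$$F(\gamma)=y^\top K(\gamma)^{-1}y+\frac1\kappa\sum_i\gamma_i^\kappa,\qquad K(\gamma)=\sum_i\gamma_i\Phi_i\Phi_i^\top.$$

Both partial minimizers depend continuously on the other variable. Consequently, the local minimizers of $f$ with support $S$ correspond bijectively to those of $\mathcal L$, and these correspond bijectively to those of $F$.

*Step 2: compactness.* Order the block norms of a local minimizer as $r_1\ge\dots\ge r_n$, and let $j=\lceil a\rceil$. The distance from $y$ to the range of the first $j-1$ blocks is at most $Cr_j$, so $r_j\ge c$.

If $n>j$, take $h_n=u_n$ and complete it to a kernel vector of norm at most $C$ using the first $j$ blocks. Then (7) gives $(1-q)r_n^{q-2}\le Cr_j^{q-2}$. Thus $r_n\ge c$ in all cases, and

$$\sum_ir_i^q=y^\top K(\gamma)^{-1}y\le C/\min_i\gamma_i\le C.$$

All local minimizers of $F$ therefore lie in a fixed compact subset of $(0,\infty)^n$.

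*Step 3: the limit.* Rotation invariance and Lemma 5(ii) give $y^\top K(\gamma)^{-1}y\to\lambda(\gamma)$ in probability for each $\gamma$. These functions are holomorphic on $\{\operatorname{Re}\gamma_i>0\text{ for all }i\}$ and bounded there by $C/\min_i\operatorname{Re}\gamma_i$. Every subsequence has a further subsequence along which convergence is almost sure at all rational points of the positive orthant. By Vitali's theorem, $F$ converges in probability, in $C^2$ on compact sets, to

$$F_\infty(\gamma)=\lambda(\gamma)+\kappa^{-1}\sum_i\gamma_i^\kappa.$$

By (6), $\lambda>0$ and $p_i=\gamma_i\lambda/(1+\gamma_i\lambda)$ form smooth coordinates, subject to $0<p_i<1$ and $\sum_ip_i=a$. In these coordinates,

$$F_\infty=\lambda+\frac{\lambda^{-\kappa}}\kappa\sum_i\chi(p_i),\qquad\chi(p)=\Bigl(\frac p{1-p}\Bigr)^\kappa.$$

At a critical point all the numbers $\chi'(p_i)$ are equal, and $\lambda$ is determined by $p$. The Hessian splits into a positive entry for $\lambda$ and a positive multiple of the form $\sum_i\chi''(p_i)v_i^2$ on $\{\sum_iv_i=0\}$.

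*Step 4: the critical points.* With $o=p/(1-p)$,

$$\chi'=\kappa o^{\kappa-1}(1+o)^2,\qquad\chi''=\kappa(1+\kappa)\,o^{\kappa-2}(1+o)^3\bigl(o-(1-q)\bigr).$$

Substituting $o=(1-q)e^{2\sigma}$ gives, for positive constants $b_1,b_2$,

$$\frac{d}{d\sigma}\sqrt{\chi'}=b_1e^{\kappa\sigma}\sinh\sigma,\qquad\frac{\chi''}{(\chi')^{3/2}}=b_2e^{-\kappa\sigma}\sinh\sigma.\tag{14}$$

Suppose that $p_i<p_j$ at a critical point. By the first identity, $\sqrt{\chi'}$ has its minimum at $\sigma=0$ and rises faster to the right than to the left. Hence $\sigma_i<0<\sigma_j$ and $|\sigma_i|>\sigma_j$. The second identity then gives $\chi''(p_i)+\chi''(p_j)<0$, so the Hessian has a negative direction.

The only other critical point has $p_i=a/n$ for all $i$. There $\chi''$ has the sign of $a/n-(1-q)/(2-q)$. Since $n\ge2$, this point is a nondegenerate minimum if $n<\bar a$, and it has a negative direction if $n>\bar a$.

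By Steps 2 and 3, local minimizers of $F$ can accumulate only at critical points of $F_\infty$ with positive semidefinite Hessian. With probability tending to one, there are thus none when $n>\bar a$. When $n<\bar a$, they all lie in a small neighborhood of the nondegenerate minimum, where $F$ is strictly convex and has exactly one minimizer. Finally, a function with finitely many local minimizers has only strict ones, which gives (5). □

**Remark 12.** For rational $q$, small $\varepsilon$ and large $C$, the counting argument above shows that at most $(m/M)^{(\rho-2\varepsilon)M}$ strict local minimizers have fewer than $(\rho-3\varepsilon)M$ active blocks. Almost all strict local minimizers therefore use about $\rho dM>M$ columns. Solutions with independent active columns, which account for everything when $d=1$, form an exponentially small fraction when $d\ge2$.

**Remark 13.** The lower bounds pass to the smoothed objective

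$$\sum_i(\|z_i\|^2+\epsilon^2)^{q/2}+\frac1{2\tau}\|y-\Phi z\|^2$$

used for IRLS in [4], once $\epsilon$ and $\tau$ are small enough in terms of $\Phi$ and $y$. Indeed, its minimizers over a small closed ball around a strict local minimizer of (1) converge to the center as $\epsilon,\tau\to0$.

## 4. Numerical Examples

The following values are evaluations of (2) and (5); no simulation is involved. Table 1 gives the exponent in Theorem 2. For the standard $l_q$ method with generic data, the corresponding exponent is $1$ for every $q$.

**Table 1:** The exponent $\rho(q,d)$.

| $d$ | $1/d$ | $q=0.1$ | $q=0.5$ | $q=0.7$ | $q=0.9$ |
|---|---|---|---|---|---|
| 2 | 0.500 | 0.500 | 0.515 | 0.543 | 0.635 |
| 4 | 0.250 | 0.272 | 0.303 | 0.342 | 0.459 |
| 8 | 0.125 | 0.154 | 0.182 | 0.217 | 0.326 |
| 16 | 0.063 | 0.087 | 0.107 | 0.133 | 0.222 |

Using the mixed norm, lengthening the blocks and lowering $q$ each reduce the exponent. These are the three changes that improved recovery in the experiments of [4], although a count alone does not determine the success rate of an algorithm.

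For Theorem 3, take $m=16$ and $M/d\to2.5$. The limiting counts are given in Table 2.

**Table 2:** Exact counts for long blocks.

| $q$ | Support sizes | Local minimizers |
|---|---|---|
| 0.1 | 3 to 5 | 6748 |
| 0.5 | 3 to 7 | 26196 |
| 0.7 | 3 to 10 | 58514 |

These numbers stay fixed as $d$ grows, whereas the count $\binom NM$ for the standard $l_q$ method grows exponentially in $d$.

Theorem 3 also applies to $y=\Phi x$ for a fixed signal with exactly $k$ active blocks, $1\le k<m-a$, since $y$ is then independent of the other $m-k$ blocks. By Lemma 6(ii), with probability tending to one, exactly $\sum_{a<n<\bar a}\binom{m-k}n$ local minimizers use no correct block.

## 5. Conclusion

We have counted the local minimizers of mixed $l_2/l_q$ minimization with Gaussian measurements, to leading exponential order for many blocks and exactly for long blocks. Unlike in the scalar case, the count depends on $q$, and it falls as $q$ decreases.

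Two counting questions remain. The first is whether the upper bound on $\mathcal N(y)$ in Theorem 2 holds for irrational $q$; rationality enters only through Lemma 6(iii). The second is the exact exponential growth rate when $d$ and $m/M$ are both fixed.
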